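# Split-and-Merge Clustering in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the interactive clustering model of Balcan and Blum, a learner proposes a partition of $m$ points, and a teacher names a block to be split or two blocks to be merged. If each of the $k$ target clusters belongs to a known family $F$, then $O(k\log|F|)$ requests suffice. However, the known general algorithms work with all $k$-tuples of members of $F$. We give a deterministic algorithm with the same request bound whose running time is polynomial in $m$ and $|F|$. The algorithm is also agnostic: if the clusters differ from members of $F$ in $e$ points altogether, it recovers them exactly after $O(k\log|F|+e\log m)$ requests. Both terms are necessary.

We then consider three exponentially large families studied in earlier work: conjunctions, boxes and hyperplanes. Under standard cryptographic assumptions, polynomial-time algorithms for these families need $(1-\epsilon)m$ requests, for every $\epsilon>0$. Thus the trivial algorithm is asymptotically optimal among efficient ones.

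## 1 Introduction

A user who cannot describe the clustering she wants can often still criticize one that is shown to her. She may say that a group mixes unrelated items, or that two groups are about the same thing. Balcan and Blum [BB08] formalized this feedback as *split* and *merge* requests. The feedback is weak: a split request does not say how to split, and the user is free to make the least helpful request available.

Nevertheless, few requests are needed. If every target cluster comes from a family $F$, a halving strategy over the candidate clusterings succeeds after $O(k\log|F|)$ requests [AZ10, EK17]. The difficulty is computational. There can be $|F|^{\Omega(k)}$ candidate clusterings, and finding even one of them is the NP-hard Exact Cover problem. Efficient algorithms have therefore been designed one family at a time. For conjunctions, boxes and hyperplanes, their request bounds are exponential in the number of clusters or in the dimension.

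This leaves two questions open. Can the general bound be attained in time polynomial in $|F|$? And for the standard families of exponential size, can polynomially many requests be combined with polynomial time? We answer the first question positively and, under cryptographic assumptions, the second negatively.

### 1.1 Contributions

Our main result (Theorem 6) is an algorithm that runs in time $\mathrm{poly}(m,|F|)$ and recovers any target after $O(k\log|F|+e\log m)$ requests. Here $e$ measures how far the target clusters are from $F$. The algorithm needs to know neither $k$ nor $e$, and both terms are optimal in the worst case (Proposition 14).

Two further algorithms use the same principle. Clusters of arbitrary shape, formed as unions of $s$ members of $F$ in total, are recovered in polynomial time after $O(s^2\log|F|)$ requests (Theorem 9). For boxes in $\mathbb R^d$, we reduce the exponent in the request bound from $d$ to $O(\sqrt{d\log k})$, in time polynomial in $m$ and that bound (Theorem 10).

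On the negative side (Theorem 11), we show that saving a constant fraction of the requests of the trivial algorithm is already hard. For conjunctions, it would yield a polynomial-time PAC learner for decision trees. If local pseudorandom generators exist, it is impossible for conjunctions, boxes and hyperplanes, even with constantly many clusters. For hyperplanes, exponential hardness of Learning with Errors (LWE) implies that efficient algorithms need $2^{\Omega(d)}$ requests.

### 1.2 Related Work

Balcan and Blum [BB08] gave an inefficient general algorithm with $O(k^3\log|F|)$ requests. They also gave algorithms for intervals, disjunctions and conjunctions, with $O(k\log m)$, $O(d)$ and $d^{O(k)}$ requests respectively. Awasthi and Zadeh [AZ10] improved the general bound to $O(k\log|F|)$ and clustered boxes with $O((kd\log m)^d)$ requests.

Emamjomeh-Zadeh and Kempe [EK17] rederived the general bound and extended it to noisy feedback. Their algorithm is the closest to ours. It joins two blocks whenever most candidate clusterings keep their union together. We retain this greedy step, but replace the vote over clusterings by weights on individual sets and points, updated as in Littlestone's Winnow [Lit88].

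Lelkes and Reyzin [LR15] clustered hyperplanes with a number of requests exponential in $d$. They also proved cryptographic hardness for threshold circuits, formulas and automata. Those classes are hard to learn even from labeled examples, whereas a single conjunction, box or hyperplane is easy to learn.

Other efficient methods rely on geometric assumptions. Awasthi, Balcan and Voevodski [ABV17] study local edits of an initial clustering of stable data. Ashtiani, Kushagra and Ben-David [AKB16] recover clusterings with a margin from same-cluster queries that the learner chooses. Corollary 7 recovers the same clusterings from requests that the teacher chooses.

## 2 Problem Formulation

### 2.1 Split and merge requests

Let $S$ be a set of $m\ge2$ points with an unknown partition into target clusters $C_1,\dots,C_k$. A nonempty subset of $S$ is *pure* if it lies inside one target cluster. Logarithms are in base 2 unless indicated, and $L=1+\lceil\log m\rceil$.

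In each round the learner proposes a partition of $S$ into any number of *blocks*.

**Definition 1 (Requests).** For distinct blocks $h,h'$, the request $\mathrm{split}(h)$ is *valid* if $h$ is not pure, and $\mathrm{merge}(h,h')$ is *valid* if $h\cup h'$ is pure.

A valid request exists exactly when the proposal differs from the target. In that case the teacher returns one, chosen in any way. Otherwise the interaction ends.

### 2.2 Families of clusters

**Definition 2 (Misfit).** The *misfit* of the target with respect to a nonempty family $F$ of subsets of $S$ is
$$e=\sum_{i=1}^k\min_{c\in F}|C_i\,\triangle\,c|.$$

A concept class $\mathcal C$ gives the family $F=\{c\cap S:c\in\mathcal C\}$. If the misfit is zero, we call the target a *$\mathcal C$-clustering*. Boxes are always axis-parallel.

### 2.3 The algorithmic setup

**Definition 3 (Solver).** An algorithm is a *$Q$-solver* for a set of instances if, for every instance in the set and every teacher, it proposes the target after at most $Q$ requests with probability at least $2/3$. The algorithm receives $S$ and may use an upper bound on the number of clusters, also denoted by $k$.

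The *trivial algorithm* starts from singletons and carries out each merge request. It uses fewer than $m$ requests.

## 3 An Efficient Split-and-Merge Algorithm

The algorithm keeps a rule for guessing whether a set is pure. It builds each proposal so that every valid request exposes a wrong guess.

The rule has two parts. A weight $w(c)$ records evidence that $c\in F$ is a cluster, and a weight $v(x)$ records evidence that $x\in S$ is an exception. For $g\subseteq S$, write
$$W(g)=\sum_{c\in F:\ c\supseteq g}w(c),\qquad V(g)=\sum_{x\in g}v(x).$$
We call $g$ *trusted* if $W(g)\ge1$ and $V(g)<1/4$.

The teacher could mislead the weights by using the same exceptional point many times. The weights $v$ limit this for splits. To limit it for merges, we contract each set that is confirmed to be pure, and represent it by a member that has taken part in the fewest merges.

> **Algorithm 1**
>
> **Input:** $S$ and $F$.
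>
> Set $w(c)=1/|F|$ for all $c\in F$, and $R=S$. For all $x\in S$, set $v(x)=1/m$, $A(x)=\{x\}$ and $\mathrm{rank}(x)=0$. Repeat the following two phases.
>
> **Phase 1 (propose).** Partition $R$ into singletons. While the union of two parts is trusted, join them. Propose the blocks $\bigcup_{x\in g}A(x)$, one for each part $g$.
>
> **Phase 2 (update).**
>
> - On a split, let $g$ be the part named. Halve $w(c)$ for all $c\supseteq g$, and double $v(x)$ for all $x\in g$.
> - On a merge, let $g$ be the union of the two parts named.
>   1. If $W(g)<1$, double $w(c)$ for all $c\supseteq g$. Call this a *promotion*. Otherwise halve $v(x)$ for all $x\in g$.
>   2. Choose $x\in g$ of minimum rank. Replace $A(x)$ by $\bigcup_{y\in g}A(y)$, increase $\mathrm{rank}(x)$ by one, and remove $g\setminus\{x\}$ from $R$.

We refer to $g$ as the *set of the request*.

**Lemma 4.** *The set of a split is trusted and not pure. The set of a merge is pure and not trusted.*

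*Proof.* The sets $A(x)$, $x\in R$, partition $S$. They are pure, because they grow only through valid merges. Since $x\in A(x)$, a set $g\subseteq R$ is pure exactly when $\bigcup_{x\in g}A(x)$ is pure.

The set of a split is therefore not pure. It has at least two points, so Phase 1 created it as a trusted union. The set of a merge is pure, and it is not trusted because Phase 1 stopped. ∎

**Lemma 5.** *Each point belongs to the sets of at most $L$ merges and at most $2L$ splits.*

*Proof.* The inequality $|A(x)|\ge2^{\mathrm{rank}(x)}$ is preserved, since a merge combines at least two sets whose ranks are at least that of the survivor. Hence ranks are at most $\log m$. Each merge containing $x$ either increases its rank or removes it from $R$ permanently. This proves the first claim.

Consequently $v(x)$ is halved at most $L$ times. It is doubled at each split containing $x$. By Lemma 4 this happens only when $v(x)<1/4$, so $v(x)\le1$ throughout. As $v(x)$ starts at $1/m$, there are at most $L+\log m\le2L$ such splits. ∎

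**Theorem 6.** *For every target with $k$ clusters and misfit $e$, and every teacher, Algorithm 1 finds the target after at most*
$$9k(1+\log|F|)+18eL+16$$
*requests. Its running time is polynomial in $m$ and $|F|$.*

*Proof.* Choose $c_i\in F$ attaining the minimum for $C_i$ in Definition 2. We first bound the number $P$ of promotions.

The weight $w(c_i)$ is halved only at a split whose set $g$ lies in $c_i$. Since $g$ is not pure, it contains a point of $c_i\setminus C_i$. By Lemma 5, there are at most $2L|c_i\setminus C_i|$ such splits. The weight is doubled only when it is below 1, so it always stays below 2. It is therefore doubled at most
$$1+\log|F|+2L|c_i\setminus C_i|$$
times.

The set $g$ of a promotion lies in some $C_i$. If $g\subseteq c_i$, the promotion doubles $w(c_i)$. Otherwise $g$ contains a point of $C_i\setminus c_i$, which happens at most $L|C_i\setminus c_i|$ times by Lemma 5. Summing over $i$ gives
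$$P\le k(1+\log|F|)+2eL.$$

Now consider $\Phi=\sum_{c\in F}w(c)+\sum_{x\in S}v(x)$, which starts at 2 and stays positive. By Lemma 4:

- A promotion increases $\Phi$ by $W(g)<1$.
- Any other merge has $V(g)\ge1/4$, and decreases $\Phi$ by at least $1/8$.
- A split decreases $\Phi$ by $W(g)/2-V(g)\ge1/4$.

Thus at most $8(P+2)$ requests are not promotions, and the total is at most $9P+16$.

Since $k\le m$ and $e\le m^2$, there are polynomially many rounds, and the weights have polynomial bit length. Each round tests $O(m^3)$ sets, with one pass over $F$ for each. ∎

For the next statement, a Euclidean clustering has the *$\gamma$-margin property* [AKB16] if $\gamma\|x-\mu_i\|<\|y-\mu_i\|$ for all $i$, $x\in C_i$ and $y\in S\setminus C_i$, where $\mu_i$ is the mean of $C_i$.

**Corollary 7.** *The following bounds hold, with time measured up to a polynomial in the input size.*

1. *Clusterings by halfspaces, balls, boxes or hyperplanes in $\mathbb R^d$ can be recovered with $O(kd\log m)$ requests in time $m^{O(d)}$.*
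2. *Let $\gamma>1$ and $t=\lceil4/(\gamma-1)^2\rceil$. In any dimension, clusterings with the $\gamma$-margin property can be recovered with $O(kt\log m)$ requests in time $m^{O(t)}$.*

*Proof.* Each class in the first part cuts out $m^{O(d)}$ subsets of $S$, and it is standard that they can be listed in the stated time.

For the second part, let $r=\max_{x\in C_i}\|x-\mu_i\|$. The mean of $t$ independent uniform points of $C_i$ has expected squared distance at most $r^2/t$ from $\mu_i$. So some such mean $\mu'$ is within $(\gamma-1)r/2$ of $\mu_i$.

As in [AKB16, Lemma 5], the triangle inequality shows that $C_i$ consists of exactly the points within $(\gamma+1)r/2$ of $\mu'$. Hence $C_i$ is a prefix of $S$ sorted by distance from a mean of $t$ data points. Let $F$ consist of all such prefixes. Then $|F|\le m^{t+1}$. ∎

The earlier general algorithms take time $m^{O(kd)}$ in the first case. In the second case, finding the clustering without feedback is NP-hard for $\gamma\le\sqrt{3.4}$, even when it is the optimal $k$-means solution [AKB16].

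### 3.1 Unions and boxes

Phase 1 can be used with any online rule for predicting purity.

**Lemma 8.** *Suppose a deterministic online learner predicts whether nonempty subsets of $S$ are pure, and makes at most $Q$ mistakes on every sequence. Then there is a $Q$-solver that uses $O(m^3)$ predictions and one update per round.*

*Proof.* Start from singletons, and join two blocks while the current hypothesis predicts that their union is pure. A split names a block predicted to be pure that is not pure. A merge names a pure union predicted not to be pure. In both cases, give this mistaken example to the learner. ∎

**Theorem 9.** *If $S$ is covered by $s$ pure members of $F$, the target can be recovered with $O(s^2\log(2|F|))$ requests in time $\mathrm{poly}(m,|F|)$.*

*Proof.* For each pair $c,c'\in F$, define the Boolean feature "$g$ meets both $c$ and $c'$". A set $g$ fails to be pure exactly when it meets two covering sets that lie in different clusters. This is a disjunction of at most $s^2$ of the at most $|F|^2$ features. Apply Lemma 8 with Winnow (Appendix C). ∎

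For example, in any metric space we may take $F$ to be the at most $m^2$ balls centered at data points. A target that can be covered by $s$ pure balls is then recovered after $O(s^2\log m)$ requests. For clusters defined by disjunctions with $s$ literals in total, the bound is $O(s^2\log d)$.

**Theorem 10.** *Clusterings by $k\ge2$ boxes in $\mathbb R^d$ can be recovered with $Q=k^2(dL)^{O(\sqrt{d\log k})}$ requests, in time polynomial in the input size and $Q$.*

The proof, another application of Lemma 8, is in Appendix A.

## 4 Hardness Results

### 4.1 Hardness of conjunctions, boxes and hyperplanes

With unlimited time, these three classes need only $O(kd\log m)$ requests. To show that efficient algorithms need many more, we use the following assumptions.

**Local generators** ([DV21, Assumption 2.1]). For every constant $\sigma>1$ there are a constant $t$ and a predicate $\Pi:\{0,1\}^t\to\{0,1\}$ with the following property. Draw a uniform $z\in\{0,1\}^\lambda$ and $\lambda^\sigma$ independent uniform tuples $(i_1,\dots,i_t)$ of distinct indices. Given the tuples, no randomized polynomial-time algorithm distinguishes the bits $\Pi(z_{i_1},\dots,z_{i_t})$ from independent uniform bits with advantage above $1/3$.

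**LWE** [Reg09]. There are a polynomially bounded modulus $q=q(\lambda)\ge3$ and an error distribution on the integers in $[-q/8,q/8]$ with the following property. Draw a uniform secret $z\in\mathbb Z_q^\lambda$. No randomized polynomial-time algorithm distinguishes independent samples $(u,\langle u,z\rangle+\eta\bmod q)$, with $u$ uniform and $\eta$ an error, from uniform samples with advantage above $1/3$. *Exponential LWE* asserts the same for time $2^{\delta\lambda}$, for some $\delta>0$.

**Theorem 11.** *Fix $\epsilon\in(0,1)$.*

1. *If conjunctions over $\{0,1\}^d$ have a polynomial-time $\big((1-\epsilon)m+\mathrm{poly}(k,d)\big)$-solver, then decision trees are PAC learnable in polynomial time under every distribution.*
2. *Assume local generators exist. For some constant $k$, no polynomial-time algorithm is a $(1-\epsilon)m$-solver for conjunctions on all sufficiently large instances with at most $k$ clusters and $d\le m^\epsilon$. The same holds for boxes and for hyperplanes.*
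3. *Assume LWE. No polynomial-time algorithm is a $(1-\epsilon)m$-solver for hyperplanes on all sufficiently large instances with $k,d\le m^\epsilon$.*
4. *Assume exponential LWE. Every polynomial-time solver for hyperplanes needs $2^{\Omega(d)}$ requests on an infinite family of instances with $k=d^{O(1)}$ and $m=2^{\Theta(d)}$.*

In particular, part 2 shows that the bound $d^{O(k)}$ for conjunctions cannot be replaced by $f(k)\,\mathrm{poly}(d,\log m)$ in polynomial time, for any function $f$.

#### 4.1.1 Overview of the proof

Say that a sample with binary labels is *$s$-explained* by $\mathcal C$ if there are at most $s$ members of $\mathcal C$, called *cells*, such that each example lies in exactly one cell and examples in the same cell have the same label. We turn a solver into a test that distinguishes explained labels from random labels.

The test has to act as a teacher without knowing the cells. It makes many copies of each bundle of examples, and lets the labels decide which copies belong together. This supplies requests whose validity can be checked from the labels alone.

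If the labels are explained, a good solver soon leaves this teacher with nothing to say. If the labels are random, the teacher can produce almost one request per point against any algorithm.

#### 4.1.2 Reduction design

Let $\mathcal C$ be the class of conjunctions or the class of affine subspaces. Fix a power of two $p>9/\epsilon$, and put $\ell=(p^2-p)\log p$. Divide $\ell M$ labeled examples of dimension $n$ into $M$ bundles of $\ell$ examples.

For $a\in[M]$ and $j\in[p^2]$, form the point $x_{a,j}$ by concatenating the examples of bundle $a$, the $j$-th unit vector of $\mathbb R^{p^2}$, and a binary code of $a$. These points form $S$, so
$$m=p^2M,\qquad d=\ell n+p^2+\lceil\log M\rceil.$$
The set $S$ does not depend on the labels.

Each point has a *color* $\chi(x)\in[p]$. For $j\le p$, the point $x_{a,j}$ is an *anchor* and has color $j$. The other $p^2-p$ colors in bundle $a$ are read from its $\ell$ labels, using $\log p$ labels for each.

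The simulated teacher marks each point as *hidden* or *exposed*, and keeps a list of possible colors for each hidden point. At first the anchors are exposed, and all other points are hidden with list $[p]$. For a hidden point $y$ and a point $y'\ne y$, it uses the following operation.

> **Compare$(y,y')$.** Expose $y$. If $\chi(y')=\chi(y)$, expose $y'$ and *fail*. Otherwise *succeed*. On success, if $y'$ is hidden, delete $\chi(y)$ from its list, and expose $y'$ if only $p/2$ colors remain.

Given a proposal, the teacher repeats the following until it issues a request. It *gives up* if no hidden point remains at the start of a repetition. All choices follow a fixed order that does not depend on the labels.

1. If a block $h$ contains a hidden point $y$ and another point $y'$, run Compare$(y,y')$. On success, request $\mathrm{split}(h)$.
2. Otherwise every hidden point is a singleton block. Choose a hidden point $y=x_{a,j}$. For $\alpha\in[p]$, let $h_\alpha$ be the block containing the anchor $x_{a,\alpha}$. All points of these blocks are exposed. Use the first case that applies.
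   - (a) If some $h_\alpha$ contains a color other than $\alpha$, request $\mathrm{split}(h_\alpha)$.
   - (b) If some $h_\alpha$ contains a point of a bundle $a'\ne a$, run Compare$(y,x_{a',j})$. On success, request $\mathrm{split}(h_\alpha)$.
   - (c) Expose $y$ and request $\mathrm{merge}(\{y\},h_{\chi(y)})$.

Every repetition issues a request or exposes a point, so the teacher runs in polynomial time.

**Lemma 12.** *If the sample is $s$-explained by $\mathcal C$, then $S$ has a $\mathcal C$-clustering with at most $ps^\ell$ clusters for which every request of the simulated teacher is valid. This target is also a clustering by hyperplanes. If $\mathcal C$ is the class of conjunctions, it is also a clustering by boxes.*

**Lemma 13.** *Fix the examples and any algorithm, and let the labels be independent uniform bits. The probability that the teacher gives up after at most $(1-\epsilon)m$ requests is at most $\exp(-2m/p^2)$.*

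Both lemmas are proved in Appendix B.

*Proof of Theorem 11.* Given a solver, the test runs it on $S$, with cluster bound $ps^\ell$, against the simulated teacher. It accepts if the teacher gives up after at most $(1-\epsilon)m$ requests. It rejects as soon as more requests are issued, or if the solver exceeds its time bound or fails to output a partition.

Suppose the sample is explained. By Lemma 12, the simulated teacher extends to a valid teacher, which makes arbitrary valid requests once the simulation gives up. The target admits no valid request, so the simulation gives up no later than when the target is proposed. Hence a $(1-\epsilon)m$-solver makes the test accept with probability at least $2/3$. With random labels, the test accepts with probability $o(1)$ by Lemma 13. It remains to supply the samples.

*Part 1.* A sample labeled by a decision tree with $s$ leaves is $s$-explained by conjunctions. Run the construction with $\epsilon/2$ in place of $\epsilon$. Take $M$ to be a polynomial in $n$ and $s$ so large that the solver's additive term is at most $\epsilon m/2$ and the bound of Lemma 13 is at most $1/3$. Vadhan's theorem (Appendix C) turns the test into a PAC learner.

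*Part 2.* Take an integer $\sigma>1/\epsilon$. As in [DV21], encode a tuple by $t$ unit vectors of length $\lambda$, so that coordinate $(r,i)$ equals 1 exactly when $i_r=i$. For $\pi\in\{0,1\}^t$, consider the conjunction requiring coordinate $(r,i)$ to be zero whenever $z_i\ne\pi_r$. A tuple satisfies it exactly when $(z_{i_1},\dots,z_{i_t})=\pi$.

The generator's output is therefore $2^t$-explained. With $M=\lfloor\lambda^\sigma/\ell\rfloor$, we have $k\le p2^{t\ell}$, $d=O(\lambda)$ and $m=\Theta(\lambda^\sigma)$. Thus $d\le m^\epsilon$ for large $\lambda$, and a solver would give distinguishing advantage $2/3-o(1)$.

*Parts 3 and 4.* We use encryptions as labeled examples, following [KV94, KS09]. For each challenge sample $(u,y)$, draw a uniform bit $b$. Use the example $(u,y')$ with label $b$, where $y'=y+b\lfloor q/2\rfloor\bmod q$. Regard all residues as integers in $[0,q)$. If the challenge is uniform, the labels are uniform and independent of the examples.

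If the challenge consists of LWE samples, the integer $y'-\langle u,z\rangle$ takes at most $s=(\lambda+1)q^2$ values. It is congruent to $\eta+b\lfloor q/2\rfloor$ modulo $q$. Two errors differ by at most $q/4<\lfloor q/2\rfloor$, so this integer determines $b$. The sample is thus $s$-explained by parallel hyperplanes, and $k\le ps^\ell=\mathrm{poly}(\lambda)$.

For part 3, let $M$ be a polynomial in $\lambda$ large enough that $k,d\le m^\epsilon$. For part 4, take $\epsilon=1/2$ and $M=2^{\lfloor\delta'\lambda\rfloor}$, with $\delta'>0$ small enough that the test runs in time $2^{\delta\lambda}$. Then $d=\Theta(\lambda)$, and for infinitely many $\lambda$ the solver needs more than $m/2=2^{\Omega(d)}$ requests. ∎

### 4.2 Lower bound on the number of requests

The next bound holds regardless of running time.

**Proposition 14.** *Let $S$ consist of $r$ known groups. Suppose the target divides each group into two clusters in one of $N$ known ways, with all $N^r$ combinations allowed. Then every $Q$-solver has $Q\ge r(\log_7N-1)-1$.*

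*Proof.* If some block meets two groups, the teacher splits the first such block. Otherwise it finds the first group on which the proposal is wrong, and looks at the first three blocks in that group, or at all of them if there are fewer. Since the group has two clusters, one of the at most six requests on these blocks is valid. The teacher issues the first valid one.

Fix the solver's random bits. We encode a successful run by a string over seven symbols, from which a decoder can replay it. The decoder maintains an index $J$, initially 1, and knows the target on all groups before $J$.

If a block meets two groups, or the proposal is wrong on a group before $J$, the decoder computes the request itself. For any other request, we write one symbol "+" for each step needed to advance $J$ to the first wrong group, followed by one of six symbols naming the request. The current proposal reveals the target on the groups passed over. Once the string is exhausted, the first proposal for which the decoder cannot compute a request is the target.

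The string has length at most $Q+r-1$, so fewer than $7^{Q+r}$ targets are found within $Q$ requests. Averaging over the random bits gives $\frac23N^r\le7^{Q+r}$. ∎

To obtain the first term of Theorem 6, take $k/2$ groups of $N\ge\max(k,49)$ points, each divided into one point and the rest. The possible clusters form a family of size $kN$, and the bound is $\Omega(k\log|F|)$ with zero misfit.

For the second term, take one group and $F=\{\emptyset,S\}$, and let the smaller cluster be any set of $e/2$ points, where $e\le\sqrt m$. Then $N=\binom m{e/2}$, and the bound is $\Omega(e\log m)$.

## 5 Conclusions and Future Directions

For every explicitly listed family of clusters, split and merge requests allow exact recovery in polynomial time, with a number of requests that is optimal in the worst case. This remains true when the family describes the target only approximately. For conjunctions, boxes and hyperplanes in high dimension, our cryptographic assumptions rule out even a constant-factor saving over the trivial algorithm.

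Some quantitative questions remain. In Theorem 9, halving over all covers and their groupings needs only $O(s\log(2|F|))$ requests, and we do not know whether an efficient algorithm can match this. The best exponent for boxes is also undetermined. Finally, like the earlier general algorithms, ours may propose many more than $k$ blocks. It would be useful to know for which families short proposals suffice.

## References

[ABV17] P. Awasthi, M.-F. Balcan and K. Voevodski. Local algorithms for interactive clustering. *JMLR*, 2017.

[AKB16] H. Ashtiani, S. Kushagra and S. Ben-David. Clustering with same-cluster queries. *NIPS*, 2016.

[AZ10] P. Awasthi and R. B. Zadeh. Supervised clustering. *NIPS*, 2010.

[BB08] M.-F. Balcan and A. Blum. Clustering with interactive feedback. *ALT*, 2008.

[BCWZ99] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

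[DV21] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021. arXiv:2101.08303.

[EK17] E. Emamjomeh-Zadeh and D. Kempe. A general framework for robust interactive learning. *NIPS*, 2017.

[KS04] A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *JCSS*, 2004.

[KS09] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.

[KV94] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

[LR15] Á. Lelkes and L. Reyzin. Interactive clustering of linear classes and cryptographic lower bounds. *ALT*, 2015.

[Nov62] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

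[Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.

[Vad17] S. Vadhan. On learning vs. refutation. *COLT*, 2017.

## A Proof of Theorem 10

We represent purity by a low-degree polynomial threshold function, as is done in DNF learning [KS04].

Replace each coordinate value by its rank among the distinct values in that coordinate. The ranks lie in $\{0,\dots,2^{L-1}-1\}$. Each rank belongs to $L$ dyadic intervals, and each prefix or suffix of this range is a disjoint union of at most $L$ dyadic intervals.

For nonempty $g\subseteq S$, let $\xi_1(g),\dots,\xi_{2d}(g)$ be its minimum and maximum ranks in the $d$ coordinates. A *basic feature* is an indicator $\mathbf 1[\xi_j(g)\in I]$ with $I$ dyadic. Exactly $2dL$ basic features equal 1 on each $g$.

The set $g$ lies in the $i$-th target box exactly when $2d$ one-sided inequalities hold, one for each $\xi_j(g)$. Let $y_{ij}(g)$ be the indicator of the $j$-th inequality. It is a sum of at most $L$ basic features.

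Let $T$ be a multilinear polynomial of degree $D=O(\sqrt{d\log k})$ that approximates AND on $\{0,1\}^{2d}$ to within $1/(4k)$ (Appendix C). Define
$$f(g)=\sum_{i=1}^kT\big(y_{i1}(g),\dots,y_{i,2d}(g)\big)-\tfrac12 .$$
A pure set lies in exactly one target box, and a set that is not pure lies in none. Hence $f\ge1/4$ on pure sets and $f\le-1/4$ on the others.

Let $\phi(g)$ be the vector of all products of at most $D$ distinct basic features, including the empty product. It has at most $K=(2dL+1)^D$ nonzero entries, all equal to 1.

Since $|T|\le2$ on the cube, Möbius inversion bounds each coefficient of $T$ by $2^{D+1}$ in absolute value. Expanding one summand of $f$ in basic features produces at most $\sum_{r\le D}\binom{2d}{r}L^r\le K$ terms. Thus $f(g)=\langle\theta,\phi(g)\rangle$ for a vector with $\|\theta\|_2\le2^{D+1}kK+1$.

The Perceptron on $\phi(g)$ therefore makes at most
$$16K(2^{D+1}kK+1)^2=k^2(dL)^{O(\sqrt{d\log k})}$$
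mistakes. If only nonzero weights are stored, each prediction or update takes time polynomial in $K$ and the input size. Lemma 8 completes the proof. ∎

## B Proofs of Lemmas 12 and 13

*Proof of Lemma 12.* Define the *type* of a bundle to be the tuple $\tau=(\tau_1,\dots,\tau_\ell)$ of cells containing its examples. The type determines the labels of the bundle. It therefore determines the color $\chi_\tau(j)$ of its $j$-th point, for every $j$.

Put two points in the same cluster when they have the same color and their bundles have the same type. There are at most $ps^\ell$ clusters. The cluster of type $\tau$ and color $\alpha$ is the intersection of $S$ with
$$\tau_1\times\dots\times\tau_\ell\times\{u:\ u_j=0\text{ whenever }\chi_\tau(j)\ne\alpha\},$$
where the coordinates holding the bundle's code are unrestricted. This set belongs to $\mathcal C$, and it fixes at least one coordinate.

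On the cube, a conjunction with at least one literal agrees with a box and with a proper affine subspace. So for both choices of $\mathcal C$, each cluster has the form $S\cap U$ for a proper affine subspace $U$. A generic affine function vanishing on $U$ is nonzero on the finitely many points of $S\setminus U$. Its zero set is a hyperplane that cuts out the cluster.

It remains to check the requests.

- In steps 1 and 2(a), the block contains two colors, so the split is valid.
- In step 2(b), success means $\chi(x_{a,j})\ne\chi(x_{a',j})$. Bundles $a$ and $a'$ then have different types, and $h_\alpha$ meets both, so the split is valid.
- In step 2(c), all points of $\{y\}\cup h_{\chi(y)}$ have the same bundle and the same color, so the merge is valid. ∎

*Proof of Lemma 13.* Fix the algorithm's random bits. The colors of the non-anchors are independent and uniform, and $S$ does not depend on them.

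The teacher accesses a hidden color in only two ways: it reads the color, or it tests whether the color equals an exposed one. Each access concerns a single point and is determined by the outcomes of earlier accesses. The requests and proposals are also determined by these outcomes. By induction, conditioned on the history, the hidden colors are independent and uniform on their lists.

Before each comparison, every hidden point has more than $p/2$ colors on its list. Hence each comparison fails with conditional probability at most $2/p$. There are at most $m$ comparisons, because each exposes a hidden point. The number $B$ of failures is therefore stochastically dominated by $\mathrm{Bin}(m,2/p)$. Hoeffding's inequality gives
$$\Pr[B>3m/p]\le\exp(-2m/p^2).$$

When the teacher gives up, all $m-m/p$ non-anchors have been exposed. Each was exposed in one of three ways.

- It was the first argument of a successful comparison, or the point $y$ of step 2(c). Each such exposure comes with its own request.
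- It took part in a failed comparison. This accounts for at most $2B$ points.
- It lost $p/2$ colors from its list. Each comparison deletes at most one color, so this accounts for at most $2m/p$ points.

The number of requests is thus at least $m-3m/p-2B$. When $B\le3m/p$, this is at least $(1-9/p)m>(1-\epsilon)m$. ∎

## C Results from Learning Theory

**Winnow** [Lit88]. A monotone disjunction of at most $r\ge1$ out of $n$ Boolean variables can be learned online with $O(r\log 2n)$ mistakes, in time polynomial in $n$ per round. The learner is deterministic and need not know $r$.

**Perceptron** [Nov62]. Suppose every example $\phi$ with label $b\in\{\pm1\}$ satisfies $\|\phi\|_2^2\le K$ and $b\langle\theta,\phi\rangle\ge\rho>0$. Then the Perceptron makes at most $K\|\theta\|_2^2/\rho^2$ mistakes.

**Approximating AND** [BCWZ99]. For $0<\eta\le1/3$, there is a multilinear polynomial of degree $O(\sqrt{n\log(1/\eta)})$ that is within $\eta$ of AND at every point of $\{0,1\}^n$.

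**Refutation implies learning** [Vad17]. Consider a class of polynomial-time evaluable Boolean functions, with input length $n$ and size parameter $s$. Suppose a randomized polynomial-time test takes $\mathrm{poly}(n,s)$ labeled examples and, for every list of examples:

- accepts with probability at least $2/3$ if the labels agree with a function of size $s$ in the class;
- accepts with probability at most $1/3$ if the labels are independent uniform bits.

Then the class is PAC learnable in polynomial time under every distribution, by a learner that need not be proper.
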